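# A Short Proof of Optimality for Search with Stochastic Dominance Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wellman, Ford, and Larson showed that priority-first search with stochastic dominance pruning maximizes expected utility in any stochastically consistent network. Their proof justifies each way in which a path can be left unexplored. We give a simpler proof that examines only the final closed list and obtains optimality from one induction on path length. The proof is self-contained, includes termination, and allows cycles, ties, and arbitrary travel-time distributions. A small change in the induction validates pruning by convex combinations, which the original paper raised as a possibility.

## 1 INTRODUCTION

When travel times are random and depend on the time of departure, the best route to an intermediate node need not begin the best route to the destination. Wellman, Ford, and Larson (1995) address this with the algorithm **PFS-Dominance**, which keeps several paths to each node and prunes only those that are stochastically dominated. Their main theorem says that the algorithm is optimal, provided that a later departure never improves the chance of arriving by a given time.

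The usual proof is an exchange argument. It shows that each continuation of a pruned path can be matched by a continuation of some other path, and then treats separately the paths cut off by the stopping rule. But the replacement path may itself be pruned farther on. To be complete, such a proof must also show that repeated replacements end at a path the search retains.

We avoid these exchanges. When the search stops, every *generated* path that is as good as the answer is dominated by a path on the closed list. This is immediate from the procedure. A short induction removes the word "generated", and the theorem follows.

Section 2 specifies the model, and Section 3 derives the one probabilistic inequality we need. Section 4 presents the algorithm and the proof. The remaining sections treat convex pruning, earlier work, and the scope of the argument.

## 2 PATHS WITH UNCERTAIN TRAVEL TIMES

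Consider a finite directed network with an origin, a destination, and a starting time $t_0$. A *path* is a finite sequence of consecutive edges beginning at the origin. It may be empty, and it may repeat nodes. We write $Pe$ for $P$ followed by the edge $e$.

A traveler who enters $e$ at time $t$ spends a random time $c_e(t)\in[0,\infty)$ on it, whose distribution depends on the past only through $t$. Put
$$K_e(t,z)=\Pr(t+c_e(t)\le z).$$
Let $F_P$ be the distribution function of the arrival time at the end of $P$. The empty path arrives at $t_0$, and
$$F_{Pe}(z)=\int K_e(t,z)\,dF_P(t). \tag{1}$$
This is the model of Wellman et al., in whose paper the integral appears as expression (3).

Given a nonincreasing real utility function $u$, the *value* of a path is $U(P)=\int u\,dF_P$. It is well defined in $[-\infty,u(t_0)]$. A path to the destination is *optimal* if no path to the destination has greater value. Since a traveler completes a prefix of a path no later than the whole path,[^1]
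$$P\text{ is a prefix of }P'\quad\Longrightarrow\quad F_P\ge F_{P'}\ \text{ and }\ U(P)\ge U(P'). \tag{2}$$

A small example shows what a proof must handle. Two buses run from home to a station, each arriving at a time uniform on $[10,20]$. At the station there is a loop of duration zero, and a train that takes 30 minutes to the destination. Let $u(t)=-t$. The buses are interchangeable, so neither begins a uniquely optimal path, yet we cannot discard both. Moreover, infinitely many paths circle the station with value $-15$, while every path to the destination has value $-45$. A stopping rule that compares values is therefore not enough to make the search end.

## 3 CONSISTENCY AND DOMINANCE

The network is *stochastically consistent* if $K_e(t,z)$ is nonincreasing in $t$ for every $e$ and $z$. A path $Q$ *dominates* $P$, written $Q\succeq P$, if they end at the same node and $F_Q\ge F_P$ everywhere. As in the original definition, equality is allowed, so the relation is reflexive and transitive.

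For distribution functions $F\ge G$ on $[t_0,\infty)$ and any nonincreasing real function $g$, we have the standard inequality
$$\int g\,dF\ \ge\ \int g\,dG. \tag{3}$$
To prove it, let $W$ be uniform on $(0,1)$ and put $X=\min\{z:F(z)\ge W\}$ and $Y=\min\{z:G(z)\ge W\}$. Since $X\le z$ exactly when $W\le F(z)$, the variable $X$ has distribution $F$. Likewise $Y$ has distribution $G$. Now $X\le Y$, so $g(X)\ge g(Y)$, and we take expectations.

In a stochastically consistent network we may apply (3) both to $g=u$ and to $g=K_e(\cdot,z)$. By (1), this gives
$$Q\succeq P\quad\Longrightarrow\quad U(Q)\ge U(P)\ \text{ and }\ Qe\succeq Pe \tag{4}$$
for each edge $e$ leaving the common endpoint.

## 4 OPTIMALITY OF PRIORITY-FIRST SEARCH

In our notation, **PFS-Dominance** is as follows.[^2]

**Input**: a network, an origin and starting time, a destination, and $u$.

**Output**: a path to the destination, or failure.

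**Data structures**:

- PQ, a queue of paths with the highest value on top and ties broken arbitrarily. A path is *generated* once it has been placed on PQ.
- The list of *closed* paths, initially empty.
- The best known path to the destination and its value $b$, with $b=-\infty$ while no such path is known.

**Procedure**:

1. Place the empty path on PQ.
2. If PQ is empty or its top path has value less than $b$, stop. Return the best known path to the destination, or failure if there is none.
3. Remove the top path $P$. If a closed path dominates $P$, go to step 2.
4. Close $P$, place all its one-edge extensions on PQ, and go to step 2.

**Theorem 1** (Wellman, Ford, & Larson 1995) *On a stochastically consistent network with nonincreasing $u$, PFS-Dominance stops after finitely many steps. Whenever the destination is reachable, it returns an optimal path.*

*Proof*: The proper prefixes of a generated path are already closed. If the path ends at a node it has visited before, one of these prefixes dominates it by (2), so it is never closed. Hence closed paths repeat no node, and there are finitely many such paths. None is closed twice, since each dominates itself. So PQ receives finitely many entries, and the search stops.

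Fix the final value of $b$. No path of value at least $b$ remains on PQ. Every generated path $P$ of such value has therefore gone through step 3, where it was found dominated or passed on to be closed. Thus every generated path $P$ satisfies
$$U(P)\ge b\quad\Longrightarrow\quad\text{some closed path dominates }P. \tag{5}$$

We prove (5) for all paths by induction on length. The empty path is generated. Suppose $U(Pe)\ge b$. Then $U(P)\ge b$ by (2), so by induction some closed $Q$ dominates $P$. Step 4 generated $Qe$, and (4) gives $Qe\succeq Pe$ and hence $U(Qe)\ge b$. By (5) for generated paths, a closed path dominates $Qe$, and so dominates $Pe$.

Now let $P$ be any path to the destination. Either $U(P)<b$, or $P$ is dominated by a closed path to the destination, whose value is at most $b$. In both cases the algorithm returns a path, and its value $b$ is at least $U(P)$. QED.

## 5 PRUNING BY CONVEX COMBINATIONS

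In their footnote 5, Wellman et al. suggest, without proof, that one might also prune a path dominated by a convex combination of existing paths. Say that a set of paths *covers* $P$ if it contains $Q_1,\dots,Q_k$, all ending where $P$ does, such that
$$F_P\le\sum_i\lambda_iF_{Q_i} \tag{6}$$
for some positive weights $\lambda_i$ summing to one.

This test rejects strictly more paths than pairwise dominance. Let $Q_1$ arrive at time 2, and let $Q_2$ arrive at time 0 or 4 with equal probability. Let $P$ arrive at time 1, 3, or 5 with probabilities $\frac14,\frac12,\frac14$. Neither $Q_i$ dominates $P$, but (6) holds with equal weights.

**Theorem 2** *Theorem 1 remains true if step 3 discards every path covered by the closed paths.*

*Proof*: Termination follows as before, because a path dominated by a closed path is still discarded. When the search stops, let $S$ consist of the closed paths and all paths of value less than $b$. Then $S$ covers every generated path. For $Q\in S$, an extension $Qe$ is either generated or, by (2), itself in $S$. So $S$ covers $Qe$.

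We show by induction on length that $S$ covers every path. The empty path is generated. If (6) holds with all $Q_i\in S$, then (1) and (3) give $F_{Pe}\le\sum_i\lambda_iF_{Q_ie}$. Since $S$ covers each $Q_ie$, substitution shows that it covers $Pe$.

For any path $P$ to the destination, (3) and (6) now give $U(P)\le\sum_i\lambda_iU(Q_i)\le b$, as each $Q_i$ is a member of $S$ ending at the destination. Finally, either $Q_1$ is closed or $b>U(Q_1)$, so a path to the destination is known, and one of value $b$ is returned. QED.

## 6 RELATED WORK

The closest argument is that of Wellman, Ford, and Larson (1995). The model, the algorithm, and the one-edge implication in (4) are theirs. They take (3) from the literature, iterate the one-edge implication along arbitrary continuations, and conclude that a pruned path cannot begin a uniquely optimal one. A second argument handles the paths cut off by the stopping rule. Ties and termination, illustrated in Section 2, are not addressed.

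Wurman and Wellman (1996) use the same exchange argument for a multidimensional version of the algorithm. Li, Weng, and Karabasoglu (2017) give an A\* variant for general criteria that respect stochastic dominance, and omit the proofs. Parmentier (2015) studies path enumeration over ordered monoids, and analyzes a generalized A\* through an invariant that holds at every iteration. Nie and Wu (2009) use acyclicity of undominated paths to prove finite convergence of a label-correcting method. Our termination argument rests on the same idea.

Proving optimality from conditions that hold at the end of a search is classical for deterministic shortest paths (Ahuja, Magnanti, & Orlin 1993, Chapter 5). It also underlies certificates for classical planning (Eriksson, Röger, & Helmert 2017; Dold et al. 2025). Sets closed under successors up to a dominance relation appear in antichain algorithms (Doyen & Raskin 2010). The proof of (3) is the usual quantile coupling (Shaked & Shanthikumar 2007), and dominance by mixtures goes back to Fishburn (1974).

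Our contribution is to apply this certificate viewpoint to PFS-Dominance. The single statement (5) accounts for both pruning and early stopping, and its proof extends paths by only one edge. It needs no exchange of continuations, no argument about ties, and no tracking of an optimal path through the run. The existence of an optimal path is a consequence of the proof, and is never assumed.

## 7 DISCUSSION AND EXTENSIONS

The proof of Theorem 1 uses the queue order only to ensure that every remaining path has value below $b$ at the end. Any expansion order is therefore valid if the search stops on that condition.

It also uses the value function only through (2) and (4). These hold for any function of the arrival distribution that does not decrease when $F_P$ is raised pointwise. Theorem 1 thus applies unchanged to the minimization of a quantile or of conditional value-at-risk. The proof of Theorem 2 does not carry over in this way, since it uses the linearity of expected utility.

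Neither theorem shows that the search is efficient. The only bound we obtain on the number of expansions is the number of paths without repeated nodes. Whether convex pruning saves enough expansions to repay its more expensive test is an empirical question that we have not studied.

[^1]: Nonnegativity of travel times is implicit in the original paper, and the theorem fails without it. Take $u(t)=-t$ and constant times $1$, $2$, and $-2$ on the edges $o\to d$, $o\to a$, and $a\to d$. The network is stochastically consistent, but the search from $o$ to $d$ returns the inferior direct edge.

[^2]: We make explicit the case of an empty queue. "Known" may be read as either "closed" or "generated", since we use only that closed paths to the destination are known. An implementation may also delete older closed paths that a newly closed path dominates. By transitivity and (4), this changes neither the test in step 3 nor $b$.
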